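\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{criterion}{Criterion}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\eps}{\varepsilon}

\title{Ex-ante Efficiency and Welfare Maximization:\\ A Short Proof via the Nash Product}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
With finitely many agents and outcomes, and with complete and transitive preferences, a lottery is ex-ante efficient exactly when it maximizes total expected utility for some utilities representing the preferences. We give a short proof of this theorem of Carroll that uses no separation theorem, Farkas lemma, or linear programming duality. The utilities are read off the first-order condition of a Nash product. We then recover the criterion of Echenique, Root, and Sandomirskiy for ex-ante and ex-post efficiency to agree.
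\end{abstract}

\section{Introduction}

A planner who knows only how agents rank a finite set of outcomes can defend a lottery in two ways. She can show that it is ex-ante efficient: no other lottery is a Pareto improvement in the sense of stochastic dominance. Or she can exhibit utilities, consistent with the rankings, whose expected sum the lottery maximizes. By a theorem of \citet{carroll}, the two defenses apply to the same lotteries. This result is Theorem~1 of \citet{ers}, who base their comparison of ex-ante and ex-post efficiency on it.

The difficulty is to find utilities that respect every \emph{strict} preference. Ordinary separation of convex sets gives only weakly monotone utilities, so the usual remedy is a result specific to polyhedra, such as the Farkas lemma. A small example suggests another way.

\begin{example}\label{ex}
There are two outcomes. Agents $1$ and $2$ prefer $a$, and agent $3$ prefers $b$. Choosing $b$ for sure is ex-ante efficient. To find utilities that justify this choice, let the agents bargain over the probability $t$ of $a$. Each agent's disagreement payoff is her current chance of getting her favorite outcome, lowered by some $\eps\in(0,1)$. The product of the three surpluses,
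\[
(t+\eps)(t+\eps)(\eps-t),\qquad 0\le t\le\eps,
\]
is largest at $t=\eps/3$. There the reciprocals of the surpluses are $\frac{3}{4\eps}$, $\frac{3}{4\eps}$, and $\frac{3}{2\eps}$. Give each agent this utility for her favorite outcome and zero for the other. Both outcomes now have total utility $\frac{3}{2\eps}$, so $b$ is a maximizer.
\end{example}

This paper shows that the same recipe proves the theorem for any finite profile of preferences, with or without indifferences. Each agent bargains separately over each of her upper contour sets. Strict preferences are respected because reciprocals of positive numbers are positive. The only tools are compactness and the derivative of the logarithm.

Section~\ref{sec_welfare} contains the proof. Section~\ref{sec_criterion} deduces Criterion~1 of \citet{ers}, with all six of its conditions and its bound on repetitions.

\subsection{Related Literature}

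The question goes back to the study of random assignment by \citet{bm}. \citet{mclennan} answers it for that model with a separating hyperplane theorem for polyhedra. \citet{manea} gives a constructive proof, which rests on an acyclicity property special to assignment, and \citet{athanassoglou} obtains the utilities from the dual of a linear program. \citet{carroll} treats arbitrary finite sets of outcomes. He also allows information about utilities that is not ordinal, and \citet{abb} go beyond expected utility; those two extensions are not considered here. \citet{ers} prove the ordinal statement by applying the Farkas lemma to a system in the unknown utilities and turning the multipliers into a dominating lottery.

The closest mathematical antecedent is \citet{arrow}. They show that the efficient points of a compact convex set in $\R^n$ are limits of maximizers of strictly positive linear functions, and that for a polytope the limit is unnecessary; see also \citet{isermann}. Our plan, to approximate and then use finiteness, is theirs. Our device for approximating is also classical. A maximizer of the product of \citet{nash} maximizes a weighted sum whose weights are the reciprocals of the surpluses \citep[see][]{shapley}, and the same reciprocals serve as multipliers in logarithmic barrier methods \citep{fm}. \citet{che} relate the Pareto optima of closed convex sets to sequential Nash bargaining. The contribution here is to combine the plan and the device on the simplex of lotteries, where each takes a few lines.

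The quickest earlier route that we know applies linear programming duality, or the result for polytopes just mentioned, to the probabilities of upper contour sets. That route leaves the difficulty inside the cited result. To make it self-contained with the short proof of the Farkas lemma by \citet{kager}, for instance, one shows that finitely generated cones are closed, projects onto such a cone, and then sets up a system whose multipliers yield strictly monotone utilities. The proof below needs neither the closedness lemma nor a dual system. It shares with Kager's argument the observation that the support of a limit lies in the support of all late terms of the sequence.

Combinatorial conditions of the kind used in Section~\ref{sec_criterion} appear in \citet{fishburn} and \citet{aziz}. The bound on repetitions, and the use of determinants to prove it, are taken from \citet{ers}.

\section{Preliminaries}\label{sec_model}

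The set of outcomes $X$ and the set of agents $N$ are finite and nonempty. Agent $i$ has a complete and transitive preference $\succeq_i$ on $X$, with strict part $\succ_i$. Her strict upper contour sets are
\[
U_{iz}=\{x\in X: x\succ_i z\},\qquad z\in X.
\]
An outcome is \emph{Pareto optimal} if no outcome is weakly better for everyone and strictly better for someone. These outcomes form the set $X^*$.

The set of lotteries over $X$ is $\Delta(X)$, and $\supp[p]=\{x:p_x>0\}$. For any vector $\alpha$ indexed by outcomes, write $\alpha(A)=\sum_{x\in A}\alpha_x$. A lottery $q$ \emph{weakly dominates} $p$ if
\[
q(U_{iz})\ge p(U_{iz})\qquad\text{for all $i\in N$ and $z\in X$}.
\]
It \emph{dominates} $p$ if, in addition, one of these inequalities is strict.

\begin{definition}
A lottery is \emph{ex-ante efficient} if no lottery dominates it. It is \emph{ex-post efficient} if it belongs to $\Delta(X^*)$.
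\end{definition}

A \emph{utilitarian representation} is a family of functions $u_i:X\to\R$, $i\in N$, such that $u_i(x)\ge u_i(y)$ exactly when $x\succeq_i y$. Its \emph{welfare} is $W=\sum_i u_i$. Both $u_i$ and $W$ extend to lotteries by taking expectations. We recall the familiar link between dominance and expected utility.

\begin{lemma}\label{lm_monotone}
Fix a utilitarian representation, and let $q$ weakly dominate $p$. Then $W(q)>W(p)$ if $q$ dominates $p$, and $W(q)=W(p)$ otherwise.
\end{lemma}

\begin{proof}
Pick outcomes $z_k\succ_i\dots\succ_i z_0$, one from each indifference class of agent $i$. Summation by parts gives
\[
u_i(q)-u_i(p)=\sum_{j=0}^{k-1}\big(u_i(z_{j+1})-u_i(z_j)\big)\big(q(U_{iz_j})-p(U_{iz_j})\big).
\]
The first factor of each term is positive, and every nonempty set $U_{iz}$ appears in some term. Now sum over $i$.
\end{proof}

\section{Bargaining and ex-ante efficiency}\label{sec_welfare}

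\begin{theorem}[\citealp{carroll}]\label{th_main}
Let finitely many agents have complete and transitive preferences over a finite set $X$. A lottery $p$ is ex-ante efficient if and only if some utilitarian representation satisfies
\[
\supp[p]\subseteq\arg\max_{x\in X}\sum_{i\in N}u_i(x).
\]
\end{theorem}

\begin{proof}
A lottery supported on maximizers of $W$ has the highest possible welfare, so by Lemma~\ref{lm_monotone} it is not dominated. Conversely, let $p$ be ex-ante efficient.

\smallskip
\noindent\emph{Step 1: maximize a product.} For $\eps>0$, define the surpluses
\[
s_{iz}(q)=q(U_{iz})-p(U_{iz})+\eps,\qquad i\in N,\ z\in X.
\]
Let $q^\eps$ maximize $\prod_{i,z}s_{iz}(q)$ over the compact set of lotteries whose surpluses are all nonnegative. At $q=p$ each surplus equals $\eps$. Hence the maximum is positive, and so is each $s_{iz}(q^\eps)$. Put
\begin{equation}\label{eq_u}
u_i^\eps(x)=\sum_{z:\ x\succ_i z}\frac{1}{s_{iz}(q^\eps)}.
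\end{equation}
This is a utilitarian representation: indifferent outcomes have the same terms, and a strictly better outcome has additional positive ones. Its welfare is the gradient of the logarithm of the product:
\[
W^\eps(x)=\sum_i u_i^\eps(x)=\frac{\partial}{\partial q_x}\sum_{i,z}\ln s_{iz}(q)\,\bigg|_{q=q^\eps}.
\]
It follows that $\supp[q^\eps]\subseteq\arg\max_X W^\eps$. Otherwise, moving a little probability from an outcome in the support to an outcome of higher welfare would keep the surpluses positive and raise their product.

\smallskip
\noindent\emph{Step 2: take $\eps$ small.} By compactness, $q^\eps$ converges to a lottery $r$ along some sequence $\eps\to0$. As $q^\eps(U_{iz})>p(U_{iz})-\eps$, the limit $r$ weakly dominates $p$. Since $X$ is finite, we can fix an $\eps$ in the sequence such that $q^\eps_x>0$ whenever $r_x>0$. By Step~1, $r$ is then supported on maximizers of $W^\eps$. Because $p$ is ex-ante efficient, $r$ does not dominate it, and Lemma~\ref{lm_monotone} gives
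\[
W^\eps(p)=W^\eps(r)=\max_{x\in X}W^\eps(x).
\]
Thus $p$ is supported on maximizers of $W^\eps$ as well.
\end{proof}

\begin{remark}
Only the lotteries pass to a limit. The utilities are given by~\eqref{eq_u} at one positive $\eps$, as in Example~\ref{ex}. This is why no strict preference can collapse into an indifference.
\end{remark}

\section{When ex-ante and ex-post efficiency agree}\label{sec_criterion}

A maximizer of welfare is Pareto optimal, so Theorem~\ref{th_main} shows that ex-ante efficient lotteries are ex-post efficient. The next result says when the converse holds.

\begin{criterion}[\citealp{ers}]\label{crit}
Fix a preference profile as in Theorem~\ref{th_main}, and let $m=|X^*|$. The following are equivalent.
\begin{itemize}
\item[(a)] The ex-ante efficient lotteries are exactly the ex-post efficient ones.
\item[(b)] Mixtures of ex-ante efficient lotteries are ex-ante efficient.
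\item[(c)] Drawing an outcome uniformly from $X^*$ is ex-ante efficient.
\item[(d)] The welfare of some utilitarian representation is constant on $X^*$.
\item[(e)] No $\alpha\in\R^{X^*}$ with $\alpha(X^*)=0$ satisfies
\[
\alpha(U_{iz}\cap X^*)\ge0\qquad\text{for all $i\in N$ and $z\in X^*$},
\]
with some inequality strict.
\item[(f)] No two sequences $a_1,\dots,a_K$ and $b_1,\dots,b_K$ in $X^*$, in which each outcome occurs at most $m^{m/2}$ times, satisfy
\[
|\{k:a_k\succ_i z\}|\ge|\{k:b_k\succ_i z\}|\qquad\text{for all $i\in N$ and $z\in X^*$},
\]
with some inequality strict.
\end{itemize}
\end{criterion}

Condition~(f) needs a standard fact about integer solutions. It is proved in Appendix~\ref{app_integer} and plays no part in Theorem~\ref{th_main}.

\begin{lemma}\label{lm_integer}
Let $\mathcal U$ be a family of subsets of an $m$-element set $Y$. Call $\alpha\in\R^Y$ a \emph{solution} if $\alpha(Y)=0$ and $\alpha(U)\ge0$ for all $U\in\mathcal U$, with some inequality strict. If a solution exists, then there is a solution $\beta\in\Z^Y$ with $|\beta_y|\le m^{m/2}$ for all $y$.
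\end{lemma}

\begin{proof}[Proof of Criterion~\ref{crit}]
Two observations let us disregard outcomes outside $X^*$.
\begin{itemize}
\item[(i)] For each outcome $y$, some $y^*\in X^*$ is weakly better for everyone, because a chain of Pareto improvements must end.
\item[(ii)] Conditions (e) and (f) are unchanged if $z$ ranges over all of $X$. Indeed, if $U_{iz}\supseteq X^*$, the corresponding inequality holds automatically as an equality. Otherwise $U_{iz}\cap X^*=U_{iz'}\cap X^*$, where $z'$ is a best outcome for $i$ in $X^*\setminus U_{iz}$.
\end{itemize}

$(a)\Rightarrow(b)$. The set $\Delta(X^*)$ is convex.

$(b)\Rightarrow(c)$. It suffices to show that the point mass $\delta_x$ is ex-ante efficient for each $x\in X^*$. Let $q$ weakly dominate $\delta_x$. For every $i$, the set $\{y:y\succeq_i x\}$ is either $X$ or one of the sets $U_{iz}$, so $q$ gives it probability one. Since $x$ is Pareto optimal, everyone is then indifferent between $x$ and each outcome in $\supp[q]$. Hence $q$ does not dominate $\delta_x$.

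$(c)\Rightarrow(d)$. Apply Theorem~\ref{th_main} to the uniform lottery on $X^*$.

$(d)\Rightarrow(a)$. By (i), the constant value of $W$ on $X^*$ is its maximum on $X$. By Theorem~\ref{th_main}, every lottery in $\Delta(X^*)$ is ex-ante efficient. The reverse inclusion was noted at the start of the section.

$(a)\Rightarrow(f)$. Suppose that such sequences exist. By (ii), the lottery $\frac1K\sum_k\delta_{a_k}$ dominates the ex-post efficient lottery $\frac1K\sum_k\delta_{b_k}$, so (a) fails.

$(f)\Rightarrow(e)$. If (e) fails, apply Lemma~\ref{lm_integer} with $Y=X^*$ to the sets appearing in~(e). List each $x$ with $\beta_x>0$ exactly $\beta_x$ times among the $a_k$, and each $x$ with $\beta_x<0$ exactly $-\beta_x$ times among the $b_k$. The lists have equal length because $\beta(X^*)=0$, and they violate~(f).

$(e)\Rightarrow(c)$. Suppose that $q$ dominates the uniform lottery $p$ on $X^*$. Moving the probability of each $y$ to $y^*$ does not lower any $q(U_{iz})$, so we may assume that $q\in\Delta(X^*)$. By (ii), the vector $\alpha=q-p$ violates~(e).
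\end{proof}

\appendix

\section{Proof of Lemma~\ref{lm_integer}}\label{app_integer}

Let $\mathcal A$ consist of the members of $\mathcal U$ and all singletons in $Y$. Choose a solution $\alpha$ with $\alpha(A)=0$ for as many $A\in\mathcal A$ as possible, and fix $U_0\in\mathcal U$ with $\alpha(U_0)>0$. We claim that the linear space
\[
L=\big\{\gamma\in\R^Y:\ \gamma(Y)=0,\ \text{and } \gamma(A)=0 \text{ whenever } A\in\mathcal A \text{ and } \alpha(A)=0\big\}
\]
is the line spanned by $\alpha$.

If not, $L$ has dimension at least two and contains some $\gamma\ne0$ with $\gamma(U_0)=0$. Consider the numbers $-\alpha(A)/\gamma(A)$ for $A\in\mathcal A$ with $\gamma(A)\ne0$. There is at least one, since $\mathcal A$ contains the singletons. Let $t$ be one of least absolute value. Then $|t\gamma(A)|\le|\alpha(A)|$ for all $A\in\mathcal A$, so $\alpha+t\gamma$ is a solution, still strict at $U_0$. It vanishes on every member of $\mathcal A$ on which $\alpha$ does. It also vanishes on the set defining $t$, on which $\alpha$ does not. This contradicts the choice of $\alpha$.

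Thus $L$ is the kernel of an $(m-1)\times m$ matrix of zeros and ones with rank $m-1$. Here $m\ge2$, since $\alpha\ne0$ and $\alpha(Y)=0$. By Cramer's rule, the $m$ maximal minors of this matrix, taken with alternating signs, form a nonzero integer vector $\beta\in L$. After a change of sign if needed, $\beta$ is a positive multiple of $\alpha$, and hence a solution. Hadamard's inequality bounds the absolute value of a determinant by the product of the Euclidean lengths of its rows. Therefore $|\beta_y|\le(m-1)^{(m-1)/2}\le m^{m/2}$ for every $y$. \qed

\end{document}
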